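\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Quadratic variation of measure-valued martingales]
{Quadratic variation of measure-valued martingales: a quantisation criterion}
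\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how large the quadratic variation of a measure-valued martingale can be, in the Wasserstein distance $\Wc_1$, when only its initial law $\mu$ is given. Let $\mu$ have finite first moment on a complete separable metric space, and let $e_N$ be its distance from the laws with at most $N$ atoms. We show that all measure-valued martingales from $\mu$ in a Brownian filtration have finite quadratic variation if and only if $\sum_{N\ge2}e_N/(N\sqrt{\log N})<\infty$. For $1<p<\infty$ we also determine the largest moment of order $p/2$, up to constants depending only on $p$, in terms of Talagrand's functional $\gamma_2$. The upper bounds hold for sums of squared increments in any filtration. On the real line the criterion can fail despite a finite mean, yet the expected quadratic variation never exceeds a universal multiple of the variance. For the law of fractional Brownian motion on $C[0,1]$, the criterion holds exactly when the Hurst index exceeds $1/2$.
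\end{abstract}
\maketitle

\section{Introduction}

The prices of call options with a common maturity determine the law $\mu$ of the asset at that date. As information arrives, $\mu$ is replaced by a conditional law $\xi_t$, and the process $\xi$ is a measure-valued martingale. Cox and K\"allblad \cite{CK} took this process as the state variable of a control problem, and so obtained model-independent bounds for Asian options. The control theory was developed further in \cite{CKLS}.

The argument of \cite{CK} regards $\xi$ as a curve in the Wasserstein space, and approximates $\mu$ in the distance $\Wc_1$ by laws with finitely many atoms. For an atomic law, it then uses the quadratic variation of the weights as a clock \cite[Lemma~3.4]{CK}, which makes the set of controls compact. This clock ignores the positions of the atoms, and it has no meaning when there are none. The Wasserstein geometry suggests another clock, namely the limit of the sums
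\begin{equation}\label{eq:sums}
  \sum_k \Wc_1(\xi_{t_{k-1}},\xi_{t_k})^2 .
\end{equation}
Is this clock finite, and how large can it be, given only $\mu$? The question is itself one of model-independent bounds. Indeed, $\Wc_1(\xi_s,\xi_t)$ is the largest change in the price of a European claim with $1$-Lipschitz payoff, so \eqref{eq:sums} is a realised variance for the whole family of these claims.

The general theory of vector-valued martingales gives no answer. On the line, $\Wc_1$ is the $L^1$-distance between distribution functions, and a square function inequality for all martingales in a Banach space requires an equivalent uniformly convex norm \cite{Pis}. We know of two lines of closely related work. Beiglb\"ock, Cox, Huesmann and K\"allblad \cite{BCHK} consider the Wasserstein quadratic variation on the line, and study how \emph{small} it can be. It dominates the quadratic variation of the mean, with equality for a class of Lipschitz--Markov martingales related to the Bass and Root embeddings. In the theory of repeated games, Mertens and Zamir \cite{MZ}, Neyman \cite{Ney} and Sandomirskiy \cite{San} study the \emph{largest} expected sum of $n$ successive total variation distances. On a countable set, Sandomirskiy bounds this by a multiple of $\sqrt n\sum_x\mu(x)\sqrt{\log(1/\mu(x))}$ and finds the exponent of growth for every $\mu$. He also shows that the growth is linear as soon as $\mu$ has a non-atomic part.

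Our main result is that the clock is governed by the rate of the atomic approximation. Let $\mu$ have finite first moment on a complete separable metric space. Write $e_N(\mu)$ for its $\Wc_1$-distance from the laws with at most $N$ atoms, and set
\[
  \Lambda(\mu)=e_1(\mu)+\sum_{n\ge1}2^{n/2}e_{2^{2^n}}(\mu).
\]
In any filtration, the sum \eqref{eq:sums} exceeds $\lambda^2$ with probability at most $C\Lambda(\mu)/\lambda$. In a Brownian filtration, which is the setting of the clock in \cite{CK}, there is a dichotomy (Theorem~\ref{thm:main}). If $\Lambda(\mu)<\infty$, the sums always converge in probability to a finite limit $[\xi]_1$, and for some $\xi$ this limit is at least $c^2\Lambda(\mu)^2$ with probability at least $c$. The constants $c$ and $C$ are universal. If $\Lambda(\mu)=\infty$, some continuous, terminating $\xi$ has infinite quadratic variation on every interval $[0,t]$, $t>0$. For the discrete metric, $\Lambda(\mu)$ is finite exactly when Sandomirskiy's sum is.

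The higher moments are governed by a different quantity. For $1<p<\infty$, with the supremum taken over martingales from $\mu$ in a Brownian filtration, Theorem~\ref{thm:moments} states that
\[
  \sup_\xi\,\E\big[[\xi]_1^{p/2}\big]\ \asymp_p\ \int_0^1\Big(\inf_{\mu(K)\ge1-u}\gamma_2(K)\Big)^p\,\di u,
\]
where $\gamma_2$ is Talagrand's functional \cite{Tal}. On the line it follows that every terminating martingale in this class is, in these moments, within a constant factor of the lower bound studied in \cite{BCHK}.

Quantities of this kind are familiar from Gaussian processes. In particular, Liu \cite{Liu} gives two-sided bounds, by a rate--distortion integral, for a Gaussian process evaluated at an index with prescribed law, and Zadik \cite{Zad} gives a Bayesian proof of the majorising measure theorem. When the whole space has finite $\gamma_2$, chaining and Azuma's inequality readily bound the expected sum of $n$ distances by $C\gamma_2\sqrt n$. Our upper bound also uses chaining, but combines it with a weak type inequality for non-negative martingales in $\ell^1$. The lower bound is harder, because a general metric space carries no natural Gaussian process. We thin $\mu$ at random until one Lipschitz function can detect all scales together, and then release information at all scales simultaneously. The thinning is in the spirit of the ultrametric subsets of \cite{Tal87,MN}, although we do not use those results.

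Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:ex} treats Euclidean spaces and path space.

\section{Problem formulation in the Wasserstein space}\label{sec:form}

Let $(E,d)$ be a complete separable metric space, with closed balls $B(x,r)$. We write $\Lip$ for the $1$-Lipschitz functions on $E$, $\Pc^1$ for the probability measures with finite first moment, and $\nu(f)=\int f\,\di\nu$. For a signed measure $\zeta$ with total mass zero and finite first moment, put
\[
  \|\zeta\|=\sup_{f\in\Lip}\zeta(f),
\]
so that $\Wc_1(\mu,\nu)=\|\mu-\nu\|$. The image of $\nu$ under a map $\pi$ is $\pi\nu$. The letters $c,C$ denote positive universal constants, which may change from line to line. Any dependence on parameters is shown by a subscript.

\begin{definition}\label{def:mvm}
A \emph{measure-valued martingale from} $\mu\in\Pc^1$ is an adapted $\Pc^1$-valued process $\xi$ with $\xi_0=\mu$, such that $\xi(A)$ is a martingale for each Borel set $A$. It is \emph{Brownian} if it is indexed by $[0,1]$ and the filtration is the augmented natural filtration of a real Brownian motion $W$. It is then \emph{terminating} if $\xi_1$ is almost surely a Dirac mass.
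\end{definition}

Note that $\xi(f)$ is a martingale for every $f\in L^1(\mu)$.

\begin{remark}
A Brownian measure-valued martingale has a $\Wc_1$-continuous version, which we always use. To see this, choose finite sets $T_j$ with $\mu(d(\cdot,T_j))\le4^{-j}$, and Borel nearest point maps $\pi_j:E\to T_j$. Each $\pi_j\xi$ has a continuous version, and $\Wc_1(\xi_t,\pi_j\xi_t)\le\xi_t(d(\cdot,T_j))$. By Doob's inequality and the Borel--Cantelli lemma, these versions almost surely converge uniformly in the complete space $(\Pc^1,\Wc_1)$.
\end{remark}

We will need the quadratic variation of differences of such processes too.

\begin{definition}
Let $\zeta$ be a process of signed measures with finite first moments and constant total mass. For a finite set of times $\Pi=\{0=t_0<\dots<t_J\}$, put
\[
  Q_\Pi(\zeta)=\Big(\sum_{k=1}^J\|\zeta_{t_k}-\zeta_{t_{k-1}}\|^2\Big)^{1/2}.
\]
Suppose also that each $\zeta(f)$, $f\in\Lip$, is a martingale in the Brownian filtration, and write $\di\zeta_t(f)=w^f_t\,\di W_t$. The \emph{speed} $v$ of $\zeta$ is the essential supremum of $(w^f)_{f\in\Lip}$ with respect to $\di t\otimes\P$. We set
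\[
  [\zeta]_t=\int_0^tv_s^2\,\di s\in[0,\infty],\qquad Q(\zeta)=[\zeta]_1^{1/2}.
\]
\end{definition}

Thus $[\zeta]$ is a supremum of scalar quadratic variations, as in the theory of cylindrical martingales \cite{VY}. Both $Q_\Pi$ and $Q$ satisfy the triangle inequality. If $\zeta_t=\sum_{i\le n}y^i_t\delta_{x_i}$ and $\di y^i=w^i\,\di W$, then
\begin{equation}\label{eq:atomic}
  v_t=\Big\|\sum_{i\le n}w^i_t\delta_{x_i}\Big\|.
\end{equation}
This remains true on a time interval at whose start the $x_i$ are chosen at random, since $\Lip$ has a countable subset which is dense for pointwise convergence.

\begin{lemma}\label{lem:riemann}
As the mesh of a deterministic partition $\Pi$ of $[0,1]$ tends to zero:
\begin{enumerate}
\item[(i)] if $\zeta$ is carried by a fixed finite set, then $Q_\Pi(\zeta)\to Q(\zeta)$ in probability;
\item[(ii)] in general, $\P(Q(\zeta)>\lambda)\le\liminf\P(Q_\Pi(\zeta)>\lambda)$ for all $\lambda>0$. In particular $\E Q(\zeta)^p\le\sup_\Pi\E Q_\Pi(\zeta)^p$ for $p>0$.
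\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\int w\,\di W$ take values in a finite dimensional normed space. We claim that $(\sum_k|M_{t_k}-M_{t_{k-1}}|^2)^{1/2}\to(\int_0^1|w_t|^2\di t)^{1/2}$ in probability. For bounded step processes $w$, this follows from the quadratic variation of $W$. Both sides are seminorms in $w$, and their $L^2(\P)$-norms are bounded by a multiple of $\|w\|_{L^2(\di t\otimes\P)}$, uniformly in $\Pi$. The claim follows by density and stopping, and it gives (i).

For (ii), choose $f_j\in\Lip$ with $v=\sup_j|w^{f_j}|$. Apply the claim to $(\zeta(f_j))_{j\le n}$ with the maximum norm, and let $n\to\infty$. The statement on moments follows from Fatou's lemma.
\end{proof}

\begin{problem}\label{prob}
Given $\mu\in\Pc^1$ and a non-decreasing, lower semicontinuous function $F:[0,\infty]\to[0,\infty]$, estimate
\[
  V_F(\mu)=\sup\E\big[F(Q(\xi))\big],
\]
where $\xi$ ranges over the Brownian measure-valued martingales from $\mu$.
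\end{problem}

We are interested in indicators and powers. The next lemma reduces lower bounds to the case of atomic laws.

\begin{lemma}\label{lem:reduce}
The value $V_F$ is unchanged if we require $\xi$ to be terminating. Moreover:
\begin{enumerate}
\item[(i)] $V_F(\sum_jt_j\nu_j)\ge\sum_jt_jV_F(\nu_j)$ for every finite convex combination;
\item[(ii)] $V_F(\mu)\ge\E V_F(\hat\mu_n)$, where $\hat\mu_n$ is the empirical law of $n$ independent samples from $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Brownian scaling, we may run $\xi$ on any time interval, driven by the increments of $W$ there, without changing the law of $Q(\xi)$. Run it on $[0,1/2]$, and use $W_1-W_{1/2}$ to draw a point $X$ from $\xi_{1/2}$. The conditional law of $X$ is a terminating extension of $\xi$, with at least the same quadratic variation.

For (i), use $W_{1/2}$ to draw an index $Y$ with law $(t_j)$. Put $\xi_t=\E[\nu_Y\mid\Fc_t]$ for $t\le1/2$, and continue on $\{Y=j\}$ with any chosen martingale from $\nu_j$.

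The same argument proves (ii), once we can choose the continuation measurably. Every martingale from $\frac1n\sum_i\delta_{x_i}$ has the form $\sum_iy^i\delta_{x_i}$, where $y$ is a martingale in the simplex started at its barycentre. (Repeated points share their mass equally.) For fixed $y$, the function $(x_i)\mapsto\E F(Q(\sum_iy^i\delta_{x_i}))$ is lower semicontinuous, by \eqref{eq:atomic} and Fatou's lemma. As $E^n$ is separable, the supremum of these functions is the supremum of countably many of them. Continue with the best of the first $J$, and let $J\to\infty$.
\end{proof}

We now introduce the quantities which appear in the answer. Following \cite{Tal}, let $N_0=1$ and $N_n=2^{2^n}$ for $n\ge1$. A sequence of non-empty sets $T_n\subseteq E$ is \emph{admissible} if $|T_n|\le N_n$. Its \emph{gauge} is the function
\[
  g(x)=\sum_{n\ge0}2^{n/2}d(x,T_n).
\]
With the first two infima taken over admissible sequences, and the third over Borel sets, define
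\[
  \Lambda(\mu)=\inf\mu(g),\qquad
  \gamma_2(K)=\inf\sup_{x\in K}g(x),\qquad
  \gamma_\mu(u)=\inf_{\mu(K)\ge1-u}\gamma_2(K).
\]
The quantisation error is $e_N(\mu)=\inf_{|T|\le N}\mu(d(\cdot,T))$. It is non-increasing in $N$, so
\begin{equation}\label{eq:Lambda}
  \Lambda(\mu)=\sum_{n\ge0}2^{n/2}e_{N_n}(\mu)\asymp\sum_{N\ge1}\frac{e_N(\mu)}{N\sqrt{\log(N+1)}}.
\end{equation}
Each $e_N$ is $1$-Lipschitz for $\Wc_1$, and hence $\Lambda$ is lower semicontinuous.

\section{The Size of the Quadratic Variation}\label{sec:main}

\subsection{Upper bounds}

We start with an inequality in $\ell^1$. The function $\psi$ in its proof is an elementary substitute for the Gaussian profile which appears in \cite{MZ}.

\begin{lemma}\label{lem:l1}
Let $I$ be countable, and let $a_i\ge1$ satisfy $\sum_{i\in I}e^{-a_i^2}\le1$. Let $(M^i_k)_{k\le J}$ be non-negative martingales in a common filtration, and put $G_k=\sum_ia_iM^i_k$. Then, for $\lambda>0$,
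\[
  \P\Big(\sum_{k=1}^J\|M_k-M_{k-1}\|_{\ell^1}^2>\lambda^2\Big)\le\frac{42\,\E G_0}{\lambda}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $I$ finite. Let $\psi(y)=y\sqrt{1+\log(1/y)}$ on $[0,1]$, with $\psi(0)=0$. Differentiation shows that $\psi'>0$ and $-\psi''\ge1/(2\psi)$. By Taylor's formula, for $y\in(0,1]$ and $z\in[0,1]$,
\begin{equation}\label{eq:bregman}
  b(y,z):=\psi(y)+\psi'(y)(z-y)-\psi(z)\ge\frac{(z-y)^2}{4(\psi(y)+\psi(z))}.
\end{equation}
Set $b(0,0)=0$. Let $s_k=\sum_iM_k^i$, and on $\{s_k>0\}$ define
\[
  y_k=M_k/s_k,\qquad U_k=s_k\sum_i\psi(y^i_k),\qquad D_k=s_k\sum_ib(y^i_{k-1},y^i_k).
\]
On $\{s_k=0\}$ let all three be zero. Non-negative martingales are absorbed at zero, so $D_k$ is well defined.

If $y\ge e^{-2a_i^2}$, then $\psi(y)\le\sqrt3\,a_iy$. Otherwise $\psi(y)\le\sqrt y\le e^{-a_i^2}$. Hence $U_k\le\sqrt3\,G_k+s_k\le3G_k$. On $\{s_{k-1}>0\}$ we have
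\[
  D_k=\frac{s_k}{s_{k-1}}U_{k-1}-U_k+\sum_{i:\,y^i_{k-1}>0}\psi'(y^i_{k-1})\,(M^i_k-s_ky^i_{k-1}),
\]
and the last sum has conditional mean zero. Thus $\E D_k=\E U_{k-1}-\E U_k$, and $\E\sum_kD_k\le3\,\E G_0$.

Next, with $\underline s_k=s_{k-1}\wedge s_k$,
\[
  \|M_k-M_{k-1}\|_{\ell^1}\le\underline s_k\|y_k-y_{k-1}\|_{\ell^1}+|s_k-s_{k-1}|.
\]
By \eqref{eq:bregman} and the Cauchy--Schwarz inequality,
\[
  \underline s_k^2\,\|y_k-y_{k-1}\|_{\ell^1}^2\le4(U_{k-1}+U_k)D_k\le24\,D_k\max_jG_j .
\]
So the sum in the statement is at most $(6\lambda)^2$, unless one of
\[
  \max_kG_k,\qquad\sum_kD_k,\qquad\Big(\sum_k(s_k-s_{k-1})^2\Big)^{1/2}
\]
exceeds $\lambda$. These events have probabilities at most $\E G_0/\lambda$, $3\E G_0/\lambda$ and $3\E s_0/\lambda$, by Doob's inequality, Markov's inequality and Burkholder's weak type inequality for the square function \cite[Theorem~3.1]{Bur}. As $s_0\le G_0$, the result follows on replacing $\lambda$ by $\lambda/6$.
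\end{proof}

Given an admissible sequence, let $\pi_n:E\to T_n$ be Borel nearest point maps, and put $g_j=\sum_{n\ge j}2^{n/2}d(\cdot,T_n)$. By a \emph{martingale of finite measures} we mean a process of non-negative measures as in Definition~\ref{def:mvm}, without the requirement of unit mass.

\begin{proposition}\label{prop:weak}
Let $\eta$ be a martingale of finite measures, and let $(T_n)$ be admissible with $\eta_0(g)<\infty$. For all $\Pi$, $j\ge0$ and $\lambda>0$,
\begin{equation}\label{eq:weak}
  \P\big(Q_\Pi(\eta-\pi_j\eta)>\lambda\big)\le\frac{210\,\eta_0(g_j)}{\lambda}.
\end{equation}
In particular, every measure-valued martingale from $\mu$ satisfies
\begin{equation}\label{eq:weak2}
  \P\big(Q_\Pi(\xi)>\lambda\big)\le\frac{210\,\Lambda(\mu)}{\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\eta_k$ for $\eta_{t_k}$. For each triple $i=(n,x,x')$ with $n>j$, $x\in T_{n-1}$ and $x'\in T_n$, put
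\[
  M^i_k=d(x,x')\,\eta_k(\pi_{n-1}=x,\ \pi_n=x'),\qquad a_i=2\cdot2^{n/2}.
\]
Then $\sum_ie^{-a_i^2}\le\sum_{n\ge1}(4e^{-4})^{2^n}\le1$. Since $d(\pi_{n-1},\pi_n)\le d(\cdot,T_{n-1})+d(\cdot,T_n)$, we also have $G_0\le5\eta_0(g_j)$.

For $f\in\Lip$, the expansion $f-f\circ\pi_j=\sum_{n>j}(f\circ\pi_n-f\circ\pi_{n-1})$ holds in $L^1(\eta_k)$ whenever $\eta_k(g)<\infty$, which is almost surely the case. On $\{\pi_{n-1}=x,\ \pi_n=x'\}$ the $n$th term is a constant of modulus at most $d(x,x')$. So the $k$th increment of $\eta-\pi_j\eta$ has norm at most $\|M_k-M_{k-1}\|_{\ell^1}$, and Lemma~\ref{lem:l1} gives \eqref{eq:weak}. For \eqref{eq:weak2}, take $j=0$, note that $\pi_0\xi$ is constant, and optimise over $(T_n)$.
\end{proof}

\begin{corollary}\label{cor:bdg}
Let $p>0$ and $x_0\in E$. For $\eta$ and $\xi$ as in Proposition~\ref{prop:weak},
\begin{align}
  \E Q_\Pi(\eta-\pi_0\eta)^p&\le C_p\,\E\max_{t\in\Pi}\eta_t(g)^p,\label{eq:bdg1}\\
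  \E Q_\Pi(\xi)^p&\le C_p\,\E\max_{t\in\Pi}\big(\Lambda(\xi_t)+\xi_t(d(\cdot,x_0))\big)^p.\label{eq:bdg2}
\end{align}
\end{corollary}

\begin{proof}
We use the good-$\lambda$ method \cite{Bur}. In either case, write the inequality as $\E Q^p\le C_p\E\max_kH_k^p$. Put $H^*=\max_kH_k$, and let $\Delta_k$ be the norm of the $k$th increment. Then $\Delta_k\le H_{k-1}+H_k$. In particular $\E Q^p$ is finite if $\E(H^*)^p$ is, which we may assume. Applying Proposition~\ref{prop:weak} to the regular conditional law of the process after $t_k$, we get
\[
  \P\Big(\sum_{l>k}\Delta_l^2>\lambda^2\ \Big|\ \Fc_{t_k}\Big)\le\frac{210\,H_k}{\lambda}.
\]
Let $\eps\le1/2$, and let $\tau$ be the first $k$ with $\sum_{l\le k}\Delta_l^2>\lambda^2$. On $\{Q>3\lambda,\ H^*\le\eps\lambda\}$ we have $\Delta_\tau\le\lambda$, and so $\sum_{l>\tau}\Delta_l^2>\lambda^2$. Therefore
\[
  \P(Q>3\lambda,\ H^*\le\eps\lambda)\le210\,\eps\,\P(Q>\lambda).
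\]
Integration gives $3^{-p}\E Q^p\le\eps^{-p}\E(H^*)^p+210\,\eps\,\E Q^p$. Now take $\eps$ small.
\end{proof}

\subsection{A lower bound for atomic laws}

We will use the following packing argument twice.

\begin{lemma}\label{lem:pack}
Let $K$ be a finite metric space and $\rho:K\to[0,\infty)$. There is $S\subseteq K$ such that the balls $B(s,2\rho(s))\subseteq K$, $s\in S$, are disjoint, and $d(x,S)\le4\rho(x)$ for all $x\in K$.
\end{lemma}

\begin{proof}
Go through the points in order of increasing $\rho$, and accept a point if its ball misses the balls accepted so far.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\mu$ has finite support, there is a Brownian measure-valued martingale from $\mu$ with $\P(Q(\xi)\ge c\Lambda(\mu))\ge c$.
\end{proposition}

The idea is that at a suitable scale $r_n$, the law $\mu$ holds about $2^n$ bits of information. Releasing them over a unit of time produces a speed of order $2^{n/2}r_n$. We arrange for these speeds to add. The radii $r_n$ are adapted from the facility location problem \cite{MP,BCIS}, and the exponential tilting in Step~3 is of the kind used in stochastic localisation \cite{Eld}.

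\begin{proof}
We may replace $E$ by the support of $\mu$. This does not decrease $\Lambda(\mu)$, and it does not affect $Q$, since Lipschitz functions extend. The case of a Dirac mass is trivial. After scaling the metric, we may therefore fix $x_0$ with $e_1(\mu)=\mu(d(\cdot,x_0))=1$.

\smallskip
\emph{Step 1: the scales.} Define
\[
  r_n(x)=\min\{r>0:\ r\,\mu(B(x,r))\ge1/N_n\},\qquad\Sigma=\sum_{n\ge0}2^{n/2}\mu(r_n).
\]
The functions $r_n$ are positive, $1$-Lipschitz and non-increasing in $n$, and
\begin{equation}\label{eq:ball}
  \mu\big(B(x,r_n(x)/2)\big)\le\frac{2}{N_nr_n(x)}.
\end{equation}
As $r_n(x)\le1/(N_n\mu(\{x\}))$, the sum $\Sigma$ is finite. Markov's inequality gives $r_0(x_0)\le2$, and hence $\mu(r_n)\le3$ for all $n$.

Let $S_n$ be given by Lemma~\ref{lem:pack} with $\rho=r_n$. For all but at most one $s\in S_n$, the ball $B(s,2r_n(s))$ misses $x_0$. In that case $d(\cdot,x_0)\ge r_n(s)$ on $B(s,r_n(s))$, so this smaller ball contributes at least $1/N_n$ to $\mu(d(\cdot,x_0))=1$. Thus $|S_n|\le N_n+1\le N_{n+1}$. The sequence $T_0=\{x_0\}$, $T_{n+1}=S_n$ is therefore admissible, and its gauge $g$ satisfies
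\begin{equation}\label{eq:gSigma}
  \Lambda(\mu)\le\mu(g)\le1+6\Sigma .
\end{equation}

We first dispose of the case where $\Sigma$ is bounded. Write $\mu=\sum_x\mu(\{x\})\nu_x$, where $\nu_x=(\mu+\delta_x)/2$. For a terminating $\xi$ from $\nu_x$, the continuous martingale $M=\xi(d(\cdot,x))$ has $M_0\ge1/2$ and $\P(M_1=0)\ge1/2$. By stopping and Chebyshev's inequality,
\[
  \P\big(|M_1-M_0|\ge1/2,\ \langle M\rangle_1\le1/16\big)\le1/4.
\]
Hence $\P(Q(\xi)>1/4)\ge1/4$. In view of Lemma~\ref{lem:reduce}(i) and \eqref{eq:gSigma}, it remains to treat the case $\Sigma\ge C_0$, for a universal constant $C_0\ge1$ of our choice, and to find $\xi$ with $\P(Q(\xi)\ge c\Sigma)\ge c$. In this case the measure
\[
  \omega=(1+g/\Sigma)\,\mu
\]
has mass at most $8$.

\smallskip
\emph{Step 2: the cells.} Let $E_n=\{r_{n+22}\le2^{-10}r_n\}$. Then
\[
  \sum_n2^{n/2}\mu(r_n\ind_{E\setminus E_n})\le2^{10}\sum_n2^{n/2}\mu(r_{n+22})\le\Sigma/2 .
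\]
For $n\ge4$, partition $E_n$ according to a nearest point of $S_{n+22}$. This gives at most $N_{n+23}$ non-empty sets $A$, which we call cells of level $n(A)=n$. Cells of different levels are regarded as distinct. For each cell, let $z_A$ maximise $r_n$ over $A$, and put
\[
  r_A=r_n(z_A),\qquad m_A=r_A\,\mu(A),\qquad q_A=N_n^{1/2}m_A .
\]
For $x\in A$ we have $d(x,z_A)\le4r_{n+22}(x)+4r_{n+22}(z_A)$, so
\begin{equation}\label{eq:small}
  A\subseteq B(z_A,r_A/128).
\end{equation}
By \eqref{eq:ball}, $m_A\le2/N_n$, and so $q_A\le1$. The levels $n<4$ contribute at most a constant to $\Sigma$, so $\sum_A2^{n(A)/2}m_A\ge\Sigma/2-C$.

Discard each cell of level $n$ for which $m_A<1/N_{n+24}$ or $\omega(A)>N_n^{1/4}m_A$. The sum of $m_A$ over the cells discarded at level $n$ is at most $1/N_{n+23}+8N_n^{-1/4}$, which is summable against $2^{n/2}$. Of the remaining cells, keep only those whose level lies in one suitably chosen residue class modulo $30$. If $C_0$ is large enough, we obtain a family $\Ac$ with
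\begin{equation}\label{eq:mass}
  \sum_{A\in\Ac}2^{n(A)/2}m_A\ge\Sigma/120 .
\end{equation}
From now on, all cells belong to $\Ac$. A cell of level $n$ has $r_A\ge N_n^{-1/4}$, because $\mu(A)\le\omega(A)$. This shows that $\Ac$ is finite, and together with \eqref{eq:ball} it gives the last of the following bounds:
\begin{equation}\label{eq:kept}
  \frac1{q_A}\le N_{n+24},\qquad\frac{\omega(A)}{q_A}\le N_n^{-1/4},\qquad\mu\big(B(z_A,r_A/2)\big)\le\frac12 .
\end{equation}

\smallskip
\emph{Step 3: the process.} We work on the time interval $[0,2]$, and $Q$ now refers to this interval. Let $\chi_A$ be independent $\Fc_1$-measurable Bernoulli variables with means $q_A$. Let $s_A:[1,2]\to\{-1,1\}$ be distinct Rademacher functions. They are orthonormal, so the variables $Y_A=\int_1^2s_A\,\di W$ are independent standard Gaussians, and are independent of $\Fc_1$. Put $\sigma_A=\frac14\sqrt{\log N_{n(A)}}$ and
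\[
  Z(x)=\prod_{A\ni x}\frac{\chi_A}{q_A}\exp\Big(\sigma_AY_A-\frac{\sigma_A^2}{2}\Big),\qquad
  \eta_t(\di x)=\E[Z(x)\mid\Fc_t]\,\mu(\di x).
\]
Then $\eta$ is a continuous martingale of finite measures with $\eta_0=\mu$. Let $\theta_t=\sum_A\sigma_As_A(t)\ind_A$. Since $\int_1^2\theta_t(x)^2\,\di t=\sum_{A\ni x}\sigma_A^2$, the exponential factors in $Z(x)$ form the terminal value of a stochastic exponential, and
\begin{equation}\label{eq:sde}
  \di\eta_t(f)=\eta_t(\theta_tf)\,\di W_t,\qquad1\le t\le2.
\end{equation}

The factors in $Z$ are independent, with mean one and second moment $\kappa_A=N_{n(A)}^{1/16}/q_A$. By \eqref{eq:kept}, $1\le\kappa_A\le N_{n(A)+25}$. Fix $x$ and a cell $A\ni x$ of level $n$. The product of $\kappa_{A'}$ over the cells $A'\ni x$ of lower level is at most $\prod_{j\le n-5}N_j\le N_n^{1/16}$. Using \eqref{eq:kept} again,
\[
  \omega(A)\prod_{A'\ni x,\ n(A')\le n}\kappa_{A'}\le N_n^{-1/4}N_n^{1/16}N_n^{1/16}=N_n^{-1/8}.
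\]
Now $\E[Z(x)Z(x')]=\prod_{A\ni x,x'}\kappa_A$. Grouping the points $x'$ by the cell of highest level, if any, which they share with $x$, we obtain
\[
  \E\big[\omega(Z)^2\big]\le8\Big(8+\sum_{n\ge4}N_n^{-1/8}\Big)\le72 .
\]
As $\omega(Z)=\eta_2(E)+\eta_2(g)/\Sigma$, it follows that $\E\eta_2(E)^2\le72$ and $\E\eta_2(g)^2\le72\,\Sigma^2$.

Consider the process of total mass zero
\[
  \zeta_t=\eta_t-\eta_t(E)\mu=(\eta_t-\pi_0\eta_t)-\eta_t(E)(\mu-\delta_{x_0}).
\]
We bound the first term on the right by \eqref{eq:bdg1}, Doob's inequality and Lemma~\ref{lem:riemann}. The second has quadratic variation $\langle\eta(E)\rangle$, since $\|\mu-\delta_{x_0}\|=1$. Hence
\begin{equation}\label{eq:second}
  \E Q(\zeta)^2\le C\,\Sigma^2 .
\end{equation}

\smallskip
\emph{Step 4: separation of the surviving cells.} Say that $A'$ \emph{obstructs} $A$ if
\[
  n(A')\le n(A),\qquad A'\cap A=\emptyset,\qquad d(z_A,z_{A'})\le(r_A+r_{A'})/8 .
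\]
Call $A$ \emph{clear} if $\chi_A=1$, and $\chi_{A'}=0$ for every $A'$ which obstructs $A$.

Fix $A$ and a level $n'\le n(A)$, and let $\rho=r_{n'}(z_A)\ge r_A$. If a cell $A'$ of level $n'$ obstructs $A$, then $r_{A'}\le\rho+d(z_A,z_{A'})$. This forces $d(z_A,z_{A'})\le2\rho/7$ and $r_{A'}\le9\rho/7$, and so $A'\subseteq B(z_A,\rho/2)$ by \eqref{eq:small}. These cells $A'$ are disjoint, so \eqref{eq:ball} shows that the sum of their $m_{A'}$ is at most $3/N_{n'}$. The sum of $q_{A'}$ over all cells obstructing $A$ is therefore at most $3\sum_{n\ge4}N_n^{-1/2}\le1/2$.

For $x\in A$, the density of $\eta_1$ at $x$ is $\prod_{A'\ni x}\chi_{A'}/q_{A'}$. It vanishes unless $\chi_A=1$, and it involves no cell which obstructs $A$. By independence,
\begin{equation}\label{eq:clear}
  \E\big[\eta_1(A)\ind_{\{A\text{ clear}\}}\big]\ge\mu(A)/2 .
\end{equation}

Embed $E$ isometrically in the normed space $\ell^\infty(E)$, and define on that space
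\[
  \phi_A(x)=\min\big\{(r_A/8-d(x,z_A))_+,\ r_A/16\big\}.
\]
This function is $1$-Lipschitz, and it is locally constant outside the closed shell $\{r_A/16\le d(\cdot,z_A)\le r_A/8\}$.

We claim that distinct clear cells $A,A'$ have disjoint shells. Suppose $n(A')\le n(A)$. Since $\chi_{A'}=1$, the cell $A'$ does not obstruct $A$. So either $d(z_A,z_{A'})>(r_A+r_{A'})/8$, and the claim holds, or there is a point $x\in A\cap A'$. In the latter case $n(A)\ge n(A')+30$. As $x\in E_{n(A')}$,
\[
  r_A/2\le r_{n(A)}(x)\le2^{-10}r_{n(A')}(x)\le2^{-10}r_{A'} .
\]
By \eqref{eq:small}, $d(z_A,z_{A'})+r_A/8<r_{A'}/16$, and again the shells are disjoint.

Consequently any sum $\sum_{A\text{ clear}}\pm\phi_A$ is locally $1$-Lipschitz on a normed space, and hence $1$-Lipschitz.

\smallskip
\emph{Step 5: the speed.} For $t\in[1,2]$ let $f_t=\sum_{A\text{ clear}}s_A(t)\phi_A$. This is $\Fc_1$-measurable and takes finitely many values, all in $\Lip$. By \eqref{eq:sde}, the speed of $\zeta$ satisfies
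\[
  v_t\ge\eta_t\big(\theta_t(f_t-\mu(f_t))\big)\quad\text{almost everywhere.}
\]
We condition on $\Fc_1$, which replaces $\eta_t$ by $\eta_1$, and integrate in $t$. By the orthonormality of the $s_A$ only the diagonal terms remain:
\[
  \E\Big[\int_1^2v_t\,\di t\ \Big|\ \Fc_1\Big]\ge\sum_{A\text{ clear}}\sigma_A\,\eta_1\big(\ind_A(\phi_A-\mu(\phi_A))\big).
\]
On $A$ we have $\phi_A=r_A/16$, while $\mu(\phi_A)\le r_A/32$ by \eqref{eq:kept}. Also $\sigma_A\ge2^{n(A)/2}/5$. So \eqref{eq:clear} and \eqref{eq:mass} give
\[
  \E Q(\zeta)\ge\E\int_1^2v_t\,\di t\ge\frac1{64}\sum_A\sigma_Am_A\ge c\,\Sigma .
\]
By \eqref{eq:second} and the Paley--Zygmund inequality, there is a universal $\beta\in(0,1/2)$ with $\P(Q(\zeta)\ge c\Sigma)\ge2\beta$.

Finally, let $\tau$ be the first time that $\eta_t(E)=1/\beta$, so that $\P(\tau\le2)\le\beta$. Then
\[
  \xi_t=\mu+\beta\zeta_{t\wedge\tau}=\beta\eta_{t\wedge\tau}+\big(1-\beta\eta_{t\wedge\tau}(E)\big)\mu
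\]
is a measure-valued martingale from $\mu$, and $\P(Q(\xi)\ge c\beta\Sigma)\ge\beta$. Rescaling time to $[0,1]$ completes the proof.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{thm:main}
Let $E$ be a complete separable metric space and $\mu\in\Pc^1$.
\begin{enumerate}
\item[(i)] Every measure-valued martingale from $\mu$ satisfies $\P(Q_\Pi(\xi)>\lambda)\le210\,\Lambda(\mu)/\lambda$ for all $\Pi$ and $\lambda>0$. If it is Brownian, the same bound holds for $Q(\xi)$.
\item[(ii)] Suppose $\Lambda(\mu)<\infty$. For every Brownian measure-valued martingale from $\mu$, $Q(\xi)$ is almost surely finite, and $Q_\Pi(\xi)\to Q(\xi)$ in probability along deterministic partitions of $[0,1]$ with vanishing mesh. There is a terminating one with $\P(Q(\xi)\ge c\Lambda(\mu))\ge c$.
\item[(iii)] Suppose $\Lambda(\mu)=\infty$. There is a terminating Brownian measure-valued martingale from $\mu$ such that, almost surely, $[\xi]_t=\infty$ for all $t>0$. For this martingale $Q_\Pi(\xi)\to\infty$ in probability along such partitions.
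\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is \eqref{eq:weak2} together with Lemma~\ref{lem:riemann}(ii).

If $\Lambda(\mu)<\infty$, then $Q(\xi)$ is finite by (i). Choose an admissible sequence with $\mu(g)<\infty$. We have
\[
  |Q_\Pi(\xi)-Q(\xi)|\le Q_\Pi(\xi-\pi_j\xi)+Q(\xi-\pi_j\xi)+|Q_\Pi(\pi_j\xi)-Q(\pi_j\xi)|.
\]
As $j\to\infty$, the first two terms on the right tend to zero in probability, uniformly in $\Pi$, by \eqref{eq:weak} and Lemma~\ref{lem:riemann}(ii). For fixed $j$, the third tends to zero with the mesh, by Lemma~\ref{lem:riemann}(i). This proves the convergence in (ii).

Now let $0<\lambda<\Lambda(\mu)\le\infty$. Almost surely $\hat\mu_n\to\mu$ in $\Wc_1$, so $\P(\Lambda(\hat\mu_n)>\lambda)\to1$ by lower semicontinuity. Apply Lemma~\ref{lem:reduce} with $F=\ind_{(c\lambda,\infty]}$, where $c$ is the constant of Proposition~\ref{prop:lower}. We obtain a terminating $\xi$ from $\mu$ with
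\begin{equation}\label{eq:any}
  \P(Q(\xi)>c\lambda)\ge c/2 .
\end{equation}
The choice $\lambda=\Lambda(\mu)/2$ completes (ii), the case $\Lambda(\mu)=0$ being trivial.

If $\Lambda(\mu)=\infty$, then \eqref{eq:any} gives martingales $\xi^i$ from $\mu$ with $\P(Q(\xi^i)>2^i)\ge c/2$, for $i\ge1$. Run $\xi^i$ on $[2^{-i-1},2^{-i}]$, and keep it constant before and after. The processes $\xi^i$ are then independent. On the $i$th interval, the martingale $\xi=\sum_i2^{-i}\xi^i$ accumulates quadratic variation $4^{-i}Q(\xi^i)^2$. By the second Borel--Cantelli lemma, this exceeds $1$ for infinitely many $i$. We use $[1/2,1]$ to make $\xi$ terminating. The last claim follows from Lemma~\ref{lem:riemann}(ii).
\end{proof}

\begin{corollary}\label{cor:qvar}
If $\Lambda(\mu)<\infty$, every Brownian measure-valued martingale from $\mu$ almost surely has finite $q$-variation in $\Wc_1$ for all $q>2$.
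\end{corollary}

\begin{proof}
Fix $j\ge1$. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\xi$ is at distance $2^{-j}$ from $\xi_{\tau_k}$. Let $J_j$ be the number of these times in $(0,1]$. By optional sampling and \eqref{eq:weak2}, $\P(4^{-j}J_j>j^4)\le210\Lambda(\mu)/j^2$. So almost surely $J_j\le j^44^j$ for all large $j$. Any partition has at most $J_j$ increments larger than $2^{1-j}$. The claim follows, since the path is bounded and $\sum_jj^42^{(2-q)j}<\infty$.
\end{proof}

\subsection{Moments}

For $0<p<1$, Theorem~\ref{thm:main} already shows that $\sup\E Q(\xi)^p\asymp_p\Lambda(\mu)^p$. For $p>1$, a martingale can do better by concentrating, with small probability, on the largest or most complicated part of $\mu$.

\begin{theorem}\label{thm:moments}
Let $E$ be a complete separable metric space, $\mu\in\Pc^1$ and $1<p<\infty$. Then
\[
  c_p\int_0^1\gamma_\mu(u)^p\,\di u\ \le\ \sup_\xi\E\big[[\xi]_1^{p/2}\big]\ \le\ C_p\int_0^1\gamma_\mu(u)^p\,\di u,
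\]
where the supremum is over all Brownian measure-valued martingales from $\mu$, or over the terminating ones. The upper bound also holds for $\E Q_\Pi(\xi)^p$, for every measure-valued martingale from $\mu$ and every $\Pi$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By scaling the metric and Lemma~\ref{lem:riemann}, it is enough to assume $\int_0^1\gamma_\mu^p\le1$ and to prove $\E Q_\Pi(\xi)^p\le C_p$. For $l\ge2$ put
\[
  u_l=\mathrm{Leb}\{u\in(0,1):\gamma_\mu(u)\ge2^l\}+4^{-lp}.
\]
Then $u_l<1/2$ and $\sum_l2^{lp}u_l\le C$. As $\gamma_\mu$ is non-increasing, $\gamma_\mu(u_l)<2^l$. So there is an admissible sequence $(T^l_n)_n$, with gauge $g^l$, such that the set $K_l=\{g^l\le2^l\}$ has $\mu(K_l)\ge1-u_l$. The function
\[
  h(x)=\inf\{2^l:\ l\ge2,\ x\in K_l\}
\]
then satisfies $\mu(h^p)\le4^p+\sum_l2^{(l+1)p}u_l\le C_p$. Let $x_0$ be the point of $T^2_0$. Each $K_l$ meets $K_2$, and therefore $d(\cdot,x_0)\le3h$.

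Let $a=(1+p)/2$. We claim that every $\nu\in\Pc^1$ satisfies
\begin{equation}\label{eq:claim}
  \Lambda(\nu)\le C_p\,\nu(h^a)^{1/a}.
\end{equation}
We may suppose that $2^L\le\nu(h^a)^{1/a}<2^{L+1}$ for an integer $L\ge2$. Put $T_n=\{x_0\}$ for $n\le2$, and
\[
  T_n=\{x_0\}\cup\bigcup_{l\ge2,\ |l-L|\le2^{n-3}}T^l_{n-1},\qquad n\ge3 .
\]
This sequence is admissible, since $1+(2^{n-2}+1)N_{n-1}\le N_n$. Suppose $h(x)=2^l$. We bound $d(x,T_n)$ by $d(x,T^l_{n-1})$ when $l$ occurs in the union, and by $3\cdot2^l$ otherwise. This gives
\[
  g(x)\le C\,2^l\sqrt{1+|l-L|}\le C_p\,2^L\big(1+(2^{-L}h(x))^a\big).
\]
Integrating against $\nu$ proves \eqref{eq:claim}. By \eqref{eq:bdg2}, \eqref{eq:claim} and Doob's inequality in $L^{p/a}$,
\[
  \E Q_\Pi(\xi)^p\le C_p\,\E\max_{t\in\Pi}\xi_t(h^a)^{p/a}\le C_p\,\mu(h^p)\le C_p .
\]

\emph{Lower bound.} Let $F(x)=x^p$, and suppose first that $\mu$ has finite support. Put $\mu^0=\mu$. Given a non-zero measure $\mu^j$ with support $K_j$, Lemma~\ref{lem:minimax} provides a law $\nu_j$ on $K_j$ with $\Lambda(\nu_j)\ge\gamma_2(K_j)/16$. Let $t_j$ be maximal with $t_j\nu_j\le\mu^j$, and put $\mu^{j+1}=\mu^j-t_j\nu_j$. The support shrinks at each step, so we arrive at a finite convex combination $\mu=\sum_jt_j\nu_j$.

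Since $\mu(K_j)\ge1-\sum_{i<j}t_i$, we have $\gamma_2(K_j)\ge\gamma_\mu(u)$ for all $u\ge\sum_{i<j}t_i$. By Lemma~\ref{lem:reduce}(i) and Proposition~\ref{prop:lower},
\[
  V_F(\mu)\ge c_p\sum_jt_j\gamma_2(K_j)^p\ge c_p\int_0^1\gamma_\mu(u)^p\,\di u .
\]

For general $\mu$, apply this to $\hat\mu_n$. By Lemma~\ref{lem:lsc}, almost surely $\liminf_n\gamma_{\hat\mu_n}\ge\gamma_\mu/2$ at each continuity point of the monotone function $\gamma_\mu$. The result follows from Lemma~\ref{lem:reduce}(ii) and Fatou's lemma.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Euclidean spaces}

Let $E=\R^D$ with the Euclidean distance. For $\mu\in\Pc^1$ the numbers
\[
  b_j=2^j\mu(\{2^j\le|x|<2^{j+1}\}),\qquad j\ge0,
\]
are summable. Let $b_k^*$ be the $k$th largest of them.

\begin{proposition}\label{prop:Rd}
For $\mu\in\Pc^1(\R^D)$, we have $\Lambda(\mu)<\infty$ if and only if $\sum_kb_k^*\sqrt{\log k}<\infty$. This is the case whenever $\int|x|\sqrt{\log\log(16+|x|)}\,\mu(\di x)<\infty$.
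\end{proposition}

\begin{proof}
Put $R_N=\sum_{k>N}b_k^*$. A point $z$ at distance less than $2^{j-1}$ from the $j$th annulus has $2^{j-1}<|z|<5\cdot2^{j-1}$, which is possible for at most three values of $j$. Hence $e_N(\mu)\ge R_{3N}/2$.

Conversely, take the origin, a $1/N$-net of the unit ball, and a $2^j/N$-net of the $j$th annulus for the $N$ largest $b_j$. These are at most $C_DN^{D+1}$ points, and they give an error of at most $2R_N+(1+\sum_jb_j)/N$.

Replacing $N$ by a fixed power of $N$ shifts the index $n$ in \eqref{eq:Lambda} by a bounded amount. So $\Lambda(\mu)$ is finite exactly when
\[
  \sum_n2^{n/2}R_{N_n}\asymp\sum_kb_k^*\sqrt{\log k}
\]
is finite. The last sum is at most $\sum_jb_j\sqrt{\log(j+1)}$, which gives the final claim.
\end{proof}

\begin{example}
Let $\mu$ have density proportional to $x^{-2}(\log x)^{-1}(\log\log x)^{-\alpha}$ on $[16,\infty)$. Then $b_j\asymp j^{-1}(\log j)^{-\alpha}$ for large $j$. The mean is finite exactly when $\alpha>1$, while $\Lambda(\mu)$ is finite exactly when $\alpha>3/2$. Thus both cases of Theorem~\ref{thm:main} occur among the integrable laws on $\R_+$ considered in \cite{CK}.
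\end{example}

\begin{example}
A finite mean does not give finite $q$-variation for any $q$. We adapt the halving martingale of \cite{Ney}. Let $\mu_k$ put mass $2^{-k}4^{-j}$ at $4^j$, for $1\le j\le2^k$, and the rest at $0$. Its mean is $1$. In each of $k$ steps, split the surviving positive atoms into two groups of equal size, and toss a fair coin. Remove one group and double the masses in the other, letting the atom at $0$ take up the balance. Testing against a signed sum of tent functions of height $4^j/2$ at $4^j$ shows that each step has length at least $1/2$ in $\Wc_1$.

Now let $k_i=2^{i^2}$ and $\mu=\sum_{i\ge1}2^{-i}\mu_{k_i}$. Take the coins from successive Brownian increments, interpolate by conditional expectation, and run the components on disjoint intervals as in Theorem~\ref{thm:main}(iii). We obtain a continuous, terminating martingale on $\R_+$ with $k_i$ increments of size at least $2^{-i-1}$, for each $i$. Its $q$-variation is infinite for every finite $q$.
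\end{example}

With a higher moment the situation is quite different. Write $S_t=\int x\,\xi_t(\di x)$ for the asset price, and $\langle S\rangle$ for the sum of the quadratic variations of its coordinates.

\begin{corollary}\label{cor:var}
Let $1<p<\infty$. Every terminating Brownian measure-valued martingale on $\R^D$ satisfies
\[
  \E\langle S\rangle_1^{p/2}\le\E[\xi]_1^{p/2}\le C_p\,D^{p/2}\,\E\langle S\rangle_1^{p/2},
\]
and the order of the factor $D^{p/2}$ cannot be improved. In particular, on the line,
\[
  \operatorname{Var}(\mu)\le\E[\xi]_1\le C\operatorname{Var}(\mu).
\]
\end{corollary}

\begin{proof}
Linear test functions show that $\langle S\rangle\le[\xi]$. By the usual volume argument, a ball of radius $R$ is covered by $N$ balls of radius $R\min\{1,3N^{-1/D}\}$, so it has $\gamma_2\le C\sqrt D\,R$. As $S_1\sim\mu$, it follows that $\gamma_\mu(u)$ is at most $C\sqrt D$ times the $(1-u)$-quantile of $|S_1-S_0|$. Theorem~\ref{thm:moments} gives
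\[
  \E[\xi]_1^{p/2}\le C_pD^{p/2}\,\E|S_1-S_0|^p.
\]
We conclude by the Burkholder--Davis--Gundy inequalities, whose constants do not depend on the dimension.

If $\mu$ is uniform on the unit ball, then $2^{D-1}$ balls of radius $1/2$ cover at most half of its mass. So $e_N(\mu)\ge1/4$ for $N\le2^{D-1}$, and $\Lambda(\mu)\ge c\sqrt D$. Theorem~\ref{thm:main}(ii) then gives a terminating $\xi$ with $\E[\xi]_1^{p/2}\ge c_pD^{p/2}$, whereas $\E\langle S\rangle_1^{p/2}\le C_p$.
\end{proof}

\subsection{A law on path space}

If the prices of all path-dependent claims are known, the natural state variable is the conditional law of the whole path. Let $E=C[0,1]$ with the uniform distance, and let $\mu_H$ be the law of fractional Brownian motion with Hurst index $H\in(0,1)$. Dereich and Scheutzow \cite{DS} prove that $(\log N)^He_N(\mu_H)$ converges to a positive, finite limit. The $n$th term of $\Lambda(\mu_H)$ is thus of order $2^{n(1/2-H)}$, and Theorem~\ref{thm:main} gives the following.

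\begin{corollary}
All Brownian measure-valued martingales from $\mu_H$ have almost surely finite quadratic variation if and only if $H>1/2$.
\end{corollary}

Wiener measure lies exactly on the boundary, and fails the criterion. A Brownian path can therefore be revealed in such a way that its conditional law moves continuously, but with infinite quadratic variation.

\section{Conclusions and Further Work}

The Wasserstein clock is finite for every Brownian measure-valued martingale from $\mu$ precisely when atomic laws approximate $\mu$ fast enough for \eqref{eq:Lambda} to converge. Our results leave several questions open.
\begin{itemize}
\item We have found the order of $\sup\E Q(\xi)^p$ for every $p\in(0,\infty)$ except $p=1$. What is the answer in that case?
\item What is the best constant in the inequality $\E[\xi]_1\le C\operatorname{Var}(\mu)$ on the line?
\item Corollary~\ref{cor:qvar} gives only a sufficient condition for finite $q$-variation. What is the exact condition for a given $q>2$?
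\item When $\Lambda(\mu)<\infty$, can this clock be used to extend the equation of \cite{CK} to non-atomic laws, with controls in a unit ball for $\|\cdot\|$? Such an equation should be compared with those of \cite{CKLS}.
\end{itemize}

\appendix
\section{Two Properties of the Functional $\gamma_2$}

The first lemma is a version, for $\Lambda$, of the classical minimax description of majorising measures (see \cite{Tal}). The rounding step in its proof is the filtering argument of Lin and Vitter \cite{LV}.

\begin{lemma}\label{lem:minimax}
Every non-empty finite set $K\subseteq E$ carries a law $\nu$ with $\gamma_2(K)\le16\Lambda(\nu)$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the finite set of admissible sequences of subsets of $K$ with $T_n=K$ whenever $N_n\ge|K|$. Moving each point of a set $T$ to a nearest point of $K$ at most doubles $d(\cdot,T)$ on $K$. So $\min_{\mathcal T}\nu(g)\le2\Lambda(\nu)$ for every law $\nu$ on $K$. By von Neumann's minimax theorem, there are a law $\nu$ on $K$ and a random element $(T_n)$ of $\mathcal T$ such that $\rho_n(x)=\E\,d(x,T_n)$ satisfies
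\[
  \sum_n2^{n/2}\rho_n(x)\le2\Lambda(\nu),\qquad x\in K .
\]
Let $S_n$ be given by Lemma~\ref{lem:pack} with $\rho=\rho_n$. By Markov's inequality, each of the disjoint balls meets $T_n$ with probability at least $1/2$. Hence $|S_n|\le2N_n\le N_{n+1}$.

Fix $z\in K$. As $T_0$ is a single point, $d(x,z)\le\rho_0(x)+\rho_0(z)\le4\Lambda(\nu)$ for $x\in K$. The sequence $\{z\},S_0,S_1,\dots$ is admissible, and on $K$ its gauge is at most $(4+8\sqrt2)\Lambda(\nu)$.
\end{proof}

\begin{lemma}\label{lem:lsc}
If $\mu_j\to\mu$ weakly and $0<u<u'<1$, then $\gamma_\mu(u')\le2\liminf_j\gamma_{\mu_j}(u)$.
\end{lemma}

\begin{proof}
Suppose that $\gamma_{\mu_j}(u)<\lambda$ along a subsequence. By tightness there is a compact set $H$ with $\mu_j(H)\ge1-(u'-u)$ for all $j$. We can then find admissible sequences $(T^j_n)_n$, with gauges $g^j$, such that the compact sets $K_j=H\cap\{g^j\le\lambda\}$ satisfy $\mu_j(K_j)\ge1-u'$. Move each point of $T^j_n$ to a nearest point of $H$. The new gauge is at most $2\lambda$ on $K_j$.

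Along a further subsequence, $K_j\to K$ and $T^j_n\to T_n$ for each $n$, in the Hausdorff distance. The sequence $(T_n)$ is admissible, and its gauge is at most $2\lambda$ on $K$ by Fatou's lemma. The portmanteau theorem, applied to closed neighbourhoods of $K$, gives $\mu(K)\ge1-u'$. Hence $\gamma_\mu(u')\le2\lambda$.
\end{proof}

\end{document}
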